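# Most uniform tree partitioning—Quasi-polynomial time suffices and, under ETH, is necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree with $n$ vertices and positive integer weights of total $W$ is to be cut into $p$ subtrees, so that the heaviest and the lightest differ as little as possible. We solve this problem in $p^{O(\log p)}n^2\log^2W$ time. We also prove that no algorithm runs in $n^{o(\log n)}(\log W)^{O(1)}$ time unless the Exponential Time Hypothesis (ETH) fails, even on trees of maximum degree three. Under ETH, the problem with weights given in binary is therefore neither polynomially solvable nor NP-hard. This conflicts with a published claim of polynomial solvability, if that claim refers to the same formulation and encoding.

*Keywords:* Partition; Tree; Balanced optimization; Quasi-polynomial time; Exponential Time Hypothesis

## 1. Introduction

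Let $T$ be a tree whose $n$ vertices have positive integer weights, given in binary. Write $\sigma(S)$ for the weight of a vertex set $S$, and put $W=\sigma(T)$. For $2\leqslant p\leqslant n$, a *$p$-partition* $\Pi=\{S_1,\ldots,S_p\}$ consists of the subtrees, called *parts*, that remain when $p-1$ edges are cut. The average weight of a part is $\mu=W/p$. The *range* of $\Pi$ is $\max_j\sigma(S_j)-\min_j\sigma(S_j)$, and we seek a $p$-partition of minimum range.

This is the *most uniform partitioning* problem. Lucertini, Perl and Simeone [14] introduced it for paths, in connection with image processing, and solved that case in polynomial time. It is one of several equipartition models discussed by Ho, Tamir and Wu [10], who used the Monge property to minimize $\sum_j|\sigma(S_j)-\mu|^k$, $k\geqslant1$, on a path in $O(pn)$ time. Their reduction now gives $O(n\log n)$ time, by [4].

On trees these models behave very differently. Minimizing the total deviation from $\mu$ is NP-hard even for spiders [5], whereas the minmax and maxmin problems take linear time [8]. Call an interval $[L,U]$ a *feasible window* if it contains all the part weights of some $p$-partition. Ito et al. [12] proved that, for given integers $0\leqslant L\leqslant U$, feasibility can be decided in $O(p^4n)$ time; Akitaya et al. [1] sharpened the bound to $O(p^3n)$. Bisection then minimizes the largest deviation from $\mu$, since the relevant windows are centered at $\mu$. For the range, the position of the window is also unknown, and trying all positions is only pseudo-polynomial.

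In this paper we determine the complexity of the most uniform tree partitioning problem, up to the constant in the exponent, assuming ETH. This is the hypothesis that 3-SAT on $N$ variables cannot be solved in $2^{o(N)}$ time [11].

- The problem can be solved in $p^{O(s)}n^2\log^2W$ time, where $s$ is the smaller of $1+\lfloor\log_2p\rfloor$ and the pathwidth of $T$ (Theorem 3). Here and below, an arithmetic operation takes unit time.
- Under ETH, neither the exponent $O(\log p)$ nor the linear dependence of the exponent on the pathwidth can be improved by more than a constant factor (Theorem 7).
- Without any hypothesis, a deterministic search that sees the weights only through $W$ and feasibility tests needs $n^{\Omega(\log n)}$ tests to locate an optimal window (Theorem 8).

The closest earlier work is by Lari, Puerto, Ricca and Scozzari [13]. Their abstract describes the complexity of most uniform partitioning on vertex-weighted trees as a question that had been open for several years. It announces polynomial algorithms for this problem and for a centered variant. For the problem as defined above, that statement and Theorem 7 can both hold only if ETH fails and FPT = W[1]. Only the abstract of [13] was available to us, so we cannot say whether the discrepancy comes from the formulation, from the measure of input size, or from an error. Our proofs do not use [13].

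Our bounds resemble the $n^{\Theta(\log n)}$ bounds for parametric shortest paths [2,9], and we borrow three devices. Sweeping through threshold pairs is standard in balanced optimization [15]. Heavy vertices joined by paths, on which a cut encodes a number, were used for graphs with cycles by Enciso et al. [7]. Grouping variables to obtain quasi-polynomial hardness goes back to Megiddo and Vishkin [16]. The new ingredients are a bound on the number of minimal windows, and a subtree that reads a prescribed digit of the position of the window.

Sections 2 and 3 contain the upper and the lower bounds. The last section treats the ratio objective, centered partitions and approximation.

## 2. The minimal windows of the tree partitioning problem

A feasible window is *minimal* if it contains no other feasible window. Its endpoints are then the smallest and the largest part weight of every $p$-partition that fits in it. Every feasible window contains $\mu$, and the minimum range is the length of a shortest minimal window. We will bound the number of minimal windows and then list them all.

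Write $\operatorname{pw}$ for pathwidth, with $\operatorname{pw}(\emptyset)=-1$. Pathwidth does not increase on passing to a subgraph. We need two other standard facts.

**(P1)** A nonempty tree of pathwidth at most $t$ has a path whose removal leaves pathwidth at most $t-1$. Indeed, a path from a vertex of the first bag to a vertex of the last bag meets every bag.

**(P2)** A rooted tree with $\ell$ childless vertices has pathwidth at most $1+\log_2\ell$. To see this, descend from the root, always to a child whose subtree has the most childless vertices. Each subtree hanging from this path has at most $\ell/2$ of them, and induction applies.

Root $T$ arbitrarily, and let $T_v$ consist of $v$ and its descendants. The vertices with $\sigma(T_v)>\mu$ form a subtree $K$ containing the root. The childless vertices $v$ of $K$ have disjoint sets $T_v$, so there are fewer than $p$ of them. Hence

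$$\operatorname{pw}(K)\leqslant s:=\min\{\operatorname{pw}(T),\,1+\lfloor\log_2p\rfloor\}.\tag{1}$$

Fix $D>0$. We first count the minimal windows whose length lies in $[D,2D]$. Put $\delta=D/(2p)$, and cover the set

$$\bigcup_{j=1}^{p-1}\,[\,j\mu-2pD,\ j\mu+2pD\,]\tag{2}$$

by $8p^2(p-1)$ closed intervals of length $\delta$, called *cells*.

For an edge $e$ with lower endpoint $v$, let $\tau(e)=\sigma(T_v)$. Consider each cell together with each path from the root to a childless vertex of $K$. Mark the first and the last edge of the path whose value $\tau(e)$ lies in the cell, if there is such an edge. Let $F\subseteq E(K)$ be the set of marked edges. Then

$$|F|+1\leqslant\varphi:=16p^4.$$

**Definition 1.** A cut edge of a partition is *flat* if the weights of the two parts that it joins differ by at most $\delta$. A partition of a subtree of $T$ is *normal* if all its cut edges in $E(K)\setminus F$ are flat.

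The $L_2$ criterion provides normal partitions.

**Lemma 1.** *Every feasible window of length at most $2D$ contains all the part weights of some normal $p$-partition of $T$.*

**Proof.** Among the $p$-partitions that fit in the window, choose one minimizing $\sum_j\sigma(S_j)^2$. Suppose that a cut edge $e\in E(K)\setminus F$ joins parts $C$ and $C'$ with $\sigma(C)>\sigma(C')+\delta$.

The number $\tau(e)$ is a sum of between $1$ and $p-1$ part weights, each within $2D$ of $\mu$. It therefore belongs to the set (2), and so to some cell. Take a path through $e$ from the root to a childless vertex of $K$. Since $e$ is unmarked, this path has an edge above $e$ and an edge below $e$ whose values lie in the same cell. Of these two, let $f$ be the one on the same side of $e$ as $C$.

Let $Y$ be the component of $T-\{e,f\}$ between $e$ and $f$. Then

$$\sigma(Y)=|\tau(e)-\tau(f)|\leqslant\delta<\sigma(C),$$

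so $C$ extends across $f$. Cut $f$ instead of $e$. This moves $C\cap Y$ from $C$ to $C'$, and the weight moved lies in $(0,\delta]$. Both new weights are strictly between $\sigma(C')$ and $\sigma(C)$. The new $p$-partition thus fits in the window and has a smaller sum of squares, a contradiction. $\square$

A feasible window of length at least $D$ contains $[\mu-D/2,\mu]$ or $[\mu,\mu+D/2]$. Fix one of these two intervals and call it $[\alpha,\beta]$. In both cases

$$\beta\geqslant\mu\qquad\text{and}\qquad\beta-\alpha=p\delta.\tag{3}$$

**Definition 2.** The *span* of a partition of a subtree is the smallest interval containing $[\alpha,\beta]$ and all the part weights. The *minimal spans* of a family of partitions are the inclusion-minimal intervals among the spans of its members.

Within one family, a minimal span is determined by either of its endpoints.

**Lemma 2.** *Let $S$ be a subtree of $T$ with $\operatorname{pw}(S\cap K)\leqslant t$, and let $1\leqslant q\leqslant p$. The normal $q$-partitions of $S$ have at most $N_t:=n(2p)^{14(t+1)}$ minimal spans. If $S\cap K=\emptyset$, they have at most one.*

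**Proof.** If $S\cap K=\emptyset$, then $\sigma(S)\leqslant\mu\leqslant\beta$. All spans have right endpoint $\beta$, so at most one is minimal. This includes the case $t=-1$, and we continue by induction on $t$.

Assume that the tree $S\cap K$ is nonempty, and choose a path $P$ in it by (P1). A *slab* is a subtree that arises as a component when some subset of $F\cap E(P)$ is deleted from $S$. A slab is determined by its intersection with $P$, so there are at most $\varphi^2$ slabs. Call a partition of a slab *simple* if it is normal and cuts no edge of $F\cap E(P)$.

We claim that, for each slab $S'$ and each $j\leqslant p$, the number of minimal spans of the simple $j$-partitions of $S'$ is at most

$$2p\,(n+\varphi N_{t-1}).\tag{4}$$

Let $\Pi$ be such a partition with a minimal span. Delete from $S'$ those cut edges of $\Pi$ that belong to $F$ or lie outside $E(K)$. No edge of $P$ is deleted, so one component $Z$ contains $P\cap S'$. This component is a union of at most $p$ parts, connected through flat cut edges. Their weights differ by at most $(p-1)\delta$. By (3), either none of these weights is below $\alpha$, or none is above $\beta$.

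Each component $A$ of $S'-Z$ is attached to $Z$ by one deleted edge $e$. The edge determines $A$, which is the component of $S'-e$ that avoids $P$. There are two cases.

- If $e\notin E(K)$, then $A\cap K=\emptyset$, because $K$ is connected and meets $Z$.
- If $e\in F$, then $A\cap K\subseteq(S\cap K)-P$, so $\operatorname{pw}(A\cap K)\leqslant t-1$.

The partition induced on each $A$ is normal. Replace it by a normal partition with the same number of parts, whose span is minimal and is contained in the old span. The resulting partition of $S'$ is simple, since Definition 1 places no condition on the attaching edges. Its span is contained in that of $\Pi$, and hence equals it.

Suppose that no part in $Z$ is lighter than $\alpha$. Then the left endpoint of this span is either $\alpha$ or the left endpoint of a minimal span for some $A$ and some number of parts. By induction, it has at most

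$$1+p\,\bigl((n-1)+|F|N_{t-1}\bigr)\leqslant p\,(n+\varphi N_{t-1})$$

possible values. If no part in $Z$ is heavier than $\beta$, the same count applies to the right endpoint. This proves (4).

Now take a normal $q$-partition of $S$ with a minimal span. Its cut edges in $F\cap E(P)$ divide $S$ into slabs, each carrying a simple partition. Replace each of these by a simple partition with the same number of parts, whose span is minimal and is contained in the old span. The partition of $S$ remains normal and, as before, keeps its span. The left endpoint of that span is therefore the left endpoint of a span counted in (4), for some slab and some $j$. Since $n\leqslant N_{t-1}$, the number of possibilities is at most

$$\varphi^2p\cdot2p\,(n+\varphi N_{t-1})\leqslant4p^2\varphi^3N_{t-1}=(2p)^{14}N_{t-1}=N_t.\qquad\square$$

Consider a minimal window that contains $[\alpha,\beta]$ and has length at most $2D$. By Lemma 1 it is the span of a normal $p$-partition of $T$. It is a minimal span, because the span of every $p$-partition of $T$ is a feasible window. By (1) and Lemma 2, applied to both choices of $[\alpha,\beta]$, at most $2N_s$ minimal windows have length in $[D,2D]$. At most one has length zero. Taking $D=1,2,4,\ldots$, we find that there are $O(N_s\log W)$ minimal windows in all.

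To list them, start with $a=1$ and repeat the following step while $[a,W]$ is feasible. Find the smallest integer $U$ for which $[a,U]$ is feasible, and then the largest integer $L$ for which $[L,U]$ is feasible. Output $[L,U]$ and set $a=L+1$.

Every feasible window with left endpoint at least $a$ has right endpoint at least $U$. Hence $[L,U]$ is minimal, and no other minimal window has its left endpoint in $[a,L]$. Thus the list is complete. With bisection, each step uses $O(\log W)$ calls to the $O(p^4n)$ test of [12].

Finally, we recover a partition for a shortest window. Examine the edges one at a time, and contract an edge, adding the weights of its ends, whenever the window remains feasible. An edge that is not contracted must be cut in every remaining solution. After $n-1$ tests, the surviving edges therefore define an optimal partition. Since $s\geqslant1$, we have proved the following.

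**Theorem 3.** *For a tree with positive integer weights, all minimal windows and a most uniform $p$-partition can be found in $p^{O(s)}n^2\log^2W$ time, where $s=\min\{\operatorname{pw}(T),1+\lfloor\log_2p\rfloor\}$.*

In particular, the time is always $p^{O(\log p)}n^2\log^2W$. It is polynomial on trees of bounded pathwidth, such as spiders and caterpillars, and on all trees when $p\leqslant2^{O(\sqrt{\log n})}$.

## 3. The hardness of the tree partitioning problem

Once the window is fixed, different branches of a tree interact very little. However, all branches must use the same window. We will let the digits of its position represent the values of $k$ variables, and let separate branches check constraints on these values. It is convenient to describe the construction in the following model.

**Definition 3.** A *network* is a rooted tree in which each node $h$ has an integer *offset* $o_h$ and a finite nonempty set $X_h$ of integers. A *selection* chooses $t_h\in X_h$ for every node. Its *output* is the value chosen at the root, and the *load* of $h$ is

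$$\lambda(h)=o_h+\sum_{g\text{ child of }h}t_g-t_h.$$

Consider a network with $p\geqslant2$ nodes, in which the root has the set $\{0\}$ and each node has at most $c$ children. Put

$$b_h=o_h+\sum_{g\text{ child of }h}\min X_g-\max X_h,\qquad M=\sum_h\bigl(|b_h|+\max X_h-\min X_h\bigr).$$

For an integer $H>2M$, define a weighted tree $T$ as follows.

Replace each node $h$ by a path $h_1,\ldots,h_c$ of *heavy* vertices. The vertex $h_1$ has weight $H+b_h$, and the others have weight $H$. If $g$ is the $i$th child of $h$ and $X_g=\{a_1<\cdots<a_r\}$, join $h_{c+1-i}$ to $g_1$ by a path of $r$ edges, called a *link*. Its inner vertices have weights $a_2-a_1,\ldots,a_r-a_{r-1}$, in order from the side of $h$.

All weights are positive integers, and all degrees are at most three. The tree has $\sum_h(c+|X_h|-1)$ vertices. It has one leaf for each childless node, and at most one other leaf. Call a $p$-partition of $T$ *regular* if it cuts each of the $p-1$ links once.

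**Lemma 4.** *The regular partitions correspond bijectively to the selections. Their part weights are the numbers $cH+\lambda(h)$, and these lie in $[cH-M,cH+M]$. Every other $p$-partition has a part lighter than $cH-M$ and a part heavier than $cH+M$.*

**Proof.** Associate the choice $t_g=a_i$ with cutting the $i$th edge of the link above $g$. Of the weight on this link, the parent receives $t_g-\min X_g$, and $g$ receives $\max X_g-t_g$. The part containing $h_1,\ldots,h_c$ therefore has weight

$$cH+b_h+\sum_{g\text{ child of }h}(t_g-\min X_g)+(\max X_h-t_h)=cH+\lambda(h).$$

Any vertex set with exactly $i$ heavy vertices has weight within $M$ of $iH$. This proves the first two assertions.

Suppose that every part of a $p$-partition has exactly $c$ heavy vertices. Then the number of heavy vertices below each cut edge is divisible by $c$. Below an edge $h_ih_{i+1}$ this number is congruent to $-i$ modulo $c$, so no such edge is cut. No link is cut twice, since that would create a part with no heavy vertex. Thus the partition is regular.

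A nonregular partition consequently has a part with at most $c-1$ heavy vertices and a part with at least $c+1$. The last assertion follows from $H>2M$. $\square$

Fix integers $k,B\geqslant2$, and let $Q=B^k$ and $\gamma_j=B^{k-j}$. A *digit* is an element of $\{0,\ldots,B-1\}$. For $x\in\{0,\ldots,Q-1\}$, write $x=\sum_{j=1}^kx_j\gamma_j$ with digits $x_j$, and put

$$I_x=[\,x-2Q,\ x+2Q\,].$$

A selection is *$x$-balanced* if all its loads lie in $I_x$. For every such $x$,

$$[-Q-1,\,2Q]\subseteq I_x\subseteq[-2Q,\,3Q-1].\tag{5}$$

We use three kinds of networks. To *attach* a network to a node means to make the root of a fresh copy a child of that node.

*Sources.* Let $m=6B^3$, and let $Y$ be a nonempty set of integers of absolute value at most $mQ$. The *source for $Y$* is a chain of nodes $1,\ldots,m$, rooted at $m$. Node $i$ has offset $0$ and the set $\{\lfloor iu/m\rfloor:u\in Y\}$. Every output belongs to $Y$. Conversely, for $u\in Y$, the selection $t_i=\lfloor iu/m\rfloor$ has output $u$ and all loads in $[-Q,Q]$. By (5), it is $x$-balanced for every $x$.

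*Readers.* Let $1\leqslant j\leqslant k$, and let $a$ be an integer with $6Q\leqslant|a|\leqslant6B^2Q$. The network $\operatorname{Read}(j,a)$ is defined recursively. It has a root $h$ with a child $g$, where, with $d$ ranging over the digits,

$$o_g=2Q,\quad X_g=\{(a+\gamma_j)d\},\qquad o_h=-2Q+\gamma_j-1,\quad X_h=\{ad\}.$$

Attach to $g$ the source for $\{(a+2\gamma_j)d\}$. This is allowed because $(6B^2Q+Q)(B-1)\leqslant mQ$. In addition, for every $i<j$, attach both

$$\operatorname{Read}(i,\,6Q+\gamma_i)\quad\text{and}\quad\operatorname{Read}(i,\,-6Q)\tag{6}$$

to $g$, and also attach both to $h$.

**Lemma 5.** *For each $x\in\{0,\ldots,Q-1\}$, the network $\operatorname{Read}(j,a)$ has an $x$-balanced selection, and every such selection has output $ax_j$. If $j=k$, every such selection has both $x-2Q$ and $x+2Q$ among its loads.*

**Proof.** We use induction on $j$. The attached readers have $x$-balanced selections, and in any such selections the outputs of a pair (6) add up to $\gamma_ix_i$. The attached readers therefore contribute exactly

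$$y=\sum_{i<j}\gamma_ix_i$$

to each of $\lambda(g)$ and $\lambda(h)$. For $j=1$ there are no attached readers, and $y=0$.

Write $\gamma=\gamma_j$. Let the source have output $(a+2\gamma)d$, and let $t_g=(a+\gamma)d'$ and $t_h=ad''$. Then

$$\begin{aligned}\lambda(g)&=(2Q+y+\gamma d)+(a+\gamma)(d-d'),\\ \lambda(h)&=(-2Q+y+\gamma d'+\gamma-1)+a(d'-d'').\end{aligned}$$

For every digit $d$ we have $0\leqslant y+\gamma d\leqslant Q-\gamma$. Hence the first bracket in each line lies in $[-2Q,3Q-1]$. This interval has length less than $5Q$ and contains $I_x$, while $|a+\gamma|$ and $|a|$ are at least $5Q$. The two loads can therefore lie in $I_x$ only if $d=d'=d''$.

In that case $\lambda(g)\geqslant x-2Q$ and $\lambda(h)\leqslant x+2Q$ hold automatically. The two remaining inequalities are

$$y+\gamma d\leqslant x\leqslant y+\gamma d+\gamma-1,$$

and they hold exactly when $d=x_j$. The source can supply this value in an $x$-balanced way, which proves the first assertion. If $j=k$, then $\gamma=1$ and $y+d=x$, so $\lambda(g)=x+2Q$ and $\lambda(h)=x-2Q$. $\square$

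*Checkers.* A *constraint* $(j_1,\ldots,j_r;R)$ consists of $r\leqslant3$ indices, not necessarily distinct, and a nonempty set $R$ of $r$-tuples of digits. The number $x$ *satisfies* it if $(x_{j_1},\ldots,x_{j_r})\in R$. Its *checker* has a root with offset $0$ and the set $\{0\}$. Attach to this root $\operatorname{Read}(j_i,6QB^{i-1})$ for $i=1,\ldots,r$, and the source for

$$\Bigl\{-6Q\sum_{i=1}^rd_iB^{i-1}:(d_1,\ldots,d_r)\in R\Bigr\}.$$

The load of the root is a multiple of $6Q$, so it lies in $I_x$ exactly when it is zero. By Lemma 5 and the uniqueness of base $B$ expansions, the checker has an $x$-balanced selection if and only if $x$ satisfies the constraint.

Given at most $k^2$ constraints, attach their checkers to a new root with offset $2Q$ and the set $\{0\}$. Give this root one further child, with offset $-Q-1$ and the set $\{0\}$. We call these two nodes the *anchors*; their loads always equal their offsets. Let $T$ be the tree of this network, with $c=k^2+1$ and $H=(8Q+2)M$. Let $p$ be the number of nodes of the network.

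**Lemma 6.** *The tree $T$ has a $p$-partition of range at most $4Q$ if and only if some $x\in\{0,\ldots,Q-1\}$ satisfies all the constraints. It has at most $2^{O(k)}B^6$ vertices, at most $2^{O(k)}$ leaves, and $\log W=O(k\log B)$. It can be constructed in $2^{O(k)}B^{O(1)}$ time.*

**Proof.** If $x$ satisfies the constraints, choose an $x$-balanced selection in each checker. By (5), the loads of the anchors also lie in $I_x$. Lemma 4 gives a partition of range at most $4Q$.

Conversely, if some partition has range at most $4Q$, then by Lemma 4 some regular partition does. Its loads lie in $[x-2Q,x+2Q]$ for some integer $x$. The anchors force $0\leqslant x\leqslant Q-1$. The selection is $x$-balanced in every checker, so $x$ satisfies every constraint.

If $\rho_j$ is the number of sources in $\operatorname{Read}(j,a)$, then $\rho_j=1+4\sum_{i<j}\rho_i$, so $\rho_j=5^{j-1}$. The whole network thus has $O(k^25^k)$ sources and $O(k^25^kB^3)$ nodes. Each set $X_h$ has at most $B^3$ elements. The childless nodes are one anchor and the bottom node of each source. All offsets and all elements of the sets are $O(B^3Q)$ in absolute value. The stated bounds follow. $\square$

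We apply Lemma 6 to two problems. Under ETH, 3-colorability of an $N$-vertex graph cannot be decided in $2^{o(N)}$ time [11]. Finding a $k$-clique in a $B$-vertex graph is W[1]-hard in $k$ [6], and under ETH it cannot be done in $f(k)B^{o(k)}$ time for any computable $f$ [3].

**Theorem 7.** *The following hold for most uniform partitioning of trees of maximum degree three, with positive integer weights given in binary.*

(i) *Under ETH there is no $n^{o(\log n)}$-time algorithm, even when $\log W=O(\log^2n)$. In particular, there is no $p^{o(\log p)}(n\log W)^{O(1)}$-time algorithm.*

(ii) *The problem is W[1]-hard in the number $\ell$ of leaves. Under ETH, for no computable $f$ can it be solved in time $f(\ell)\,n^{o(\log\ell)}(\log W)^{O(1)}$, or in time $f(t)\,n^{o(t)}(\log W)^{O(1)}$ with $t=\operatorname{pw}(T)$.*

(iii) *Under ETH, the decision version is neither in P nor NP-hard.*

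**Proof.** (i) Given a graph with $N\geqslant2$ vertices, let $k=\lceil\sqrt N\rceil$ and $B=3^k$. Add isolated vertices until there are $k^2$ vertices, and divide them into $k$ groups of size $k$. A digit represents an assignment of three colors to one group. For each $i<j$, impose the constraint that $x_i$ and $x_j$ properly color the subgraph induced by groups $i$ and $j$. If one of these relations is empty, the graph is not 3-colorable.

Otherwise, Lemma 6 produces in $2^{O(k)}$ time an equivalent instance with $n,p=2^{\Theta(k)}$ and $\log W=O(k^2)$. Either of the stated running times would decide 3-colorability in $2^{o(k^2)}=2^{o(N)}$ time.

(ii) Given a graph with $B$ vertices and at least one edge, identify its vertices with the digits. For each $i<j$, require $x_i$ and $x_j$ to be adjacent. The constraints can be satisfied exactly when there is a $k$-clique. Lemma 6 gives $n\leqslant2^{O(k)}B^6$, $\log W=O(k\log B)$ and $\ell\leqslant2^{O(k)}$. By (P2), $\operatorname{pw}(T)=O(k)$. The assertions now follow from the cited results on cliques.

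(iii) A polynomial decision algorithm would solve the instances in (i) in $2^{O(\sqrt N)}$ time. NP-hardness, together with Theorem 3, would give a quasi-polynomial algorithm for 3-SAT. Each of these contradicts ETH. $\square$

The same construction gives lower bounds that need no hypothesis. The first shows that the number of windows listed in Section 2 can be superpolynomial. The second shows that no bisection scheme based on feasibility tests alone can avoid this growth.

**Theorem 8.** *Each of the following holds for infinitely many $n$.*

(i) *Some $n$-vertex instance has $n^{\Omega(\log n)}$ minimal windows.*

(ii) *Suppose that a deterministic algorithm is given the unweighted tree, $p$ and $W$, and otherwise has access to the weights only through feasibility tests. In the worst case it needs $n^{\Omega(\log n)}$ tests to find a shortest feasible window, even when $\log W=O(\log^2n)$.*

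**Proof.** Let $k\geqslant3$ and $B=2^k$. The instances below have $n=2^{\Theta(k)}$ and $\log W=O(k^2)$, so $Q=2^{k^2}=n^{\Omega(\log n)}$. By Lemma 4, a window $[cH+a,cH+b]$ is feasible exactly when some selection has all its loads in $[a,b]$. It suffices to consider integers $a$ and $b$.

(i) Use the single constraint $(k;R)$, where $R$ contains every digit. For every $x$ there is an $x$-balanced selection, and by Lemma 5 every such selection attains both endpoints of $I_x$. All $Q$ windows $cH+I_x$ are therefore minimal.

(ii) For each $z\in\{1,\ldots,Q-2\}$, use the constraints $(k,k,j;R_j)$, $j=1,\ldots,k$, where

$$R_j=\{(d,d',d''):d\neq d'\text{ or }d''=z_j\}.$$

Change the offsets of the anchors to $2Q+1$ and $-Q-2$. Use a common $H$, the largest of the values $(8Q+2)M$ for these networks.

The size of $R_j$ does not depend on $z$. Since $m$ divides $6Q$, every set in the source that encodes $R_j$ has exactly $|R_j|$ elements. Hence all the instances have the same unweighted tree, the same $p$, and the same total weight $pcH+\sum_ho_h$.

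The anchors exclude $[a,b]$ unless $a\leqslant-Q-2$ and $b\geqslant2Q+1$. Assume that these inequalities hold.

If $b-a>4Q$, put $x=\max\{0,a+2Q\}$. Then $x\leqslant Q-2$, and $[a,b]$ contains both $I_x$ and $I_{x+1}$. In each checker, give the second reader an $(x+1)$-balanced selection and the other two readers $x$-balanced selections. The last digits of $x$ and $x+1$ differ, so the three digits read form a tuple in $R_j$. The source can then make the load of the root of the checker zero. Thus the window is feasible for every $z$.

If $b-a\leqslant4Q$, put $x=b-2Q$. Then $1\leqslant x\leqslant Q-2$ and $[a,b]\subseteq I_x$. In a selection with loads in $[a,b]$, the first two readers of each checker read the same digit, which forces $x=z$. By Lemma 5 both endpoints of $I_z$ occur as loads, so $[a,b]=I_z$. Conversely, $cH+I_z$ is feasible, because $z$ satisfies the constraints and $I_z$ contains the loads of the anchors.

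Hence $cH+I_z$ is the unique shortest feasible window of instance $z$, and it is infeasible in the other instances. Every other test has the same answer in all $Q-2$ instances. Identifying $z$ therefore takes at least $Q-3$ tests in the worst case. $\square$

## 4. Related models

The arguments extend to some neighboring problems.

Consider first the *ratio* $\max_j\sigma(S_j)/\min_j\sigma(S_j)$. Its optimum is attained at a minimal window, so the time bound of Theorem 3 applies. In the instances of Lemma 6, the optimum is attained by a regular partition. A regular partition of range at most $4Q$ has ratio at most $1+4Q/(cH-M)$. One of larger range has ratio at least $1+(4Q+1)/(cH+M)$. The second number exceeds the first, because $cH>(8Q+1)M$. Thus Theorem 7 also holds for the ratio.

In the *centered* model [13], $p$ vertices are prescribed, and each part must contain exactly one of them. Prescribe the vertices $h_1$ in the construction of Section 3. All regular partitions remain admissible, so the optimum is unchanged. Parts (i) and (ii) of Theorem 7 therefore hold for minimizing the range of the part weights in this model as well.

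Finally, the difficulty lies only in finding the exact optimum $\Delta^*$. Fix a rational $0<\varepsilon\leqslant1$. Call an integer $\Delta\geqslant0$ *successful* if one of the windows

$$[\,\mu-\Delta+i\varepsilon\Delta,\ \mu+(i+1)\varepsilon\Delta\,],\qquad i=0,\ldots,\lfloor1/\varepsilon\rfloor,$$

is feasible. To test such a window, intersect it with $[0,W]$ and round its endpoints inward.

Each of these windows has length $(1+\varepsilon)\Delta$. Every interval of length at most $\Delta$ that contains $\mu$ lies in one of them, so every $\Delta\geqslant\Delta^*$ is successful. Regard $-1$ as unsuccessful. Bisection between $-1$ and $W$ finds a successful $\Delta$ for which $\Delta-1$ is unsuccessful, and then $\Delta\leqslant\Delta^*$. A partition is recovered by contraction, as in Section 2.

**Theorem 9.** *For a tree with positive integer weights and a rational $0<\varepsilon\leqslant1$, a $p$-partition of range at most $(1+\varepsilon)\Delta^*$ can be found in $O\bigl(p^4n(n+\varepsilon^{-1}\log W)\bigr)$ time.*
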